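# A direct proof of global stabilization for rank-deficient switched affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns a theorem of Egidio, Deaecto and Jungers on continuous-time switched affine systems whose averaged dynamic matrix is singular. The theorem assumes a non-defective zero eigenvalue, a nullspace shared by all subsystems, an interior-point condition on the affine terms and two linear matrix inequalities. It concludes that a min-type switching function globally stabilizes the chosen equilibrium. We prove it by bounding both components of the error by the square root of the rate at which the Lyapunov function decreases. The argument needs no case distinction and no stability theorem for differential inclusions. Under the same hypotheses, it also gives exponential convergence from every bounded set, whereas the earlier local rate required a separate proof and an additional rank condition. A dc motor example, in which that rank condition fails, illustrates the difference.

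## 1 Introduction

A switched affine system is controlled by choosing, at each instant, one of finitely many affine vector fields. Fast switching can hold its state at a point where none of these fields vanishes, provided that some convex combination of them does. Power converters operate on this principle. See [1] for background.

The classical design follows the field along which a quadratic Lyapunov function decreases fastest. Its analysis rests on the fact that a minimum never exceeds an average, an idea used by Wicks, Peleties and DeCarlo [2] and carried over to affine systems by Bolzern and Spinelli [3]. It requires the averaged dynamic matrix to be Hurwitz, which remains a standard assumption [4].

Several works avoid this requirement, through local designs [5], max-type Lyapunov functions [6] or the structure of integral action [7]. Egidio, Deaecto and Jungers [8, Theorem 1] obtained global conditions for a singular averaged matrix in terms of linear matrix inequalities (LMIs). Theirs is the closest work to this note and contains the only earlier proof of the theorem that we know. It expands the derivative of the Lyapunov function as a block quadratic form and checks its sign separately on and off the nullspace. It then applies Filippov's stability theorem for differential inclusions [9, p. 153]. A second, longer argument gives a local exponential rate under an extra rank condition [8, Corollary 2 and Appendix C].

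Here one estimate gives both the stability and an exponential rate. Let $v$ be the Lyapunov function and $d=-\dot v$ its dissipation. The LMIs bound the distance from the error to the nullspace by a multiple of $\sqrt d$. On the nullspace, $d$ grows linearly. Since $d$ is Lipschitz on bounded sets, the whole error is then bounded there by a multiple of $\sqrt d$. Thus $\dot v\le-\alpha v$ on each sublevel set, and integration ends the proof.

The hypotheses, the Lyapunov function and the switching function are those of [8], and our two starting bounds are quantitative forms of the two sign checks made there. The contribution is the step that joins them, which adapts two familiar devices from optimization. Bounding a function by its own dissipation is the idea of Polyak's inequality [10]. Extending a bound from a set at the cost of a Lipschitz constant times the distance underlies exact penalization [11, Proposition 2.4.3].

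**Notation:** A prime denotes transposition, ${\rm He}(X)=X+X'$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The extreme eigenvalues of a symmetric $X$ are $s_{\min}(X)$ and $s_{\max}(X)$, and matrix inequalities refer to definiteness. We write $\mathbb K=\{1,\dots,N\}$, $\Lambda$ for the unit simplex of $\mathbb R^N$, and $X_\lambda=\sum_{i\in\mathbb K}\lambda_iX_i$. Convex hull and interior are ${\rm co}$ and ${\rm Int}$. The closed ball of radius $R$ about the origin is $\mathcal B_R$.

## 2 Problem formulation

We study the system

$$\dot x(t)=A_{\sigma(t)}x(t)+b_{\sigma(t)},\qquad x(t)\in\mathbb R^n,\quad\sigma(t)\in\mathbb K. \tag{1}$$

**Definition 1** ([8]). A point $x_e$ is a *singular equilibrium point*, associated with $\lambda\in\Lambda$, if $A_\lambda x_e+b_\lambda=0$ and $\det(A_\lambda)=0$.

Fix such $x_e$ and $\lambda$, and let $\mathcal N=\ker A_\lambda$ have dimension $m$. Choose an orthogonal matrix $[\bar V\ \ V_\perp]$ such that the $m$ columns of $V_\perp$ span $\mathcal N$. If $m=n$, the blocks involving $\bar V$ are empty. The nullspace is *shared* if $A_iV_\perp=0$ for all $i\in\mathbb K$.

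**Assumption 1.** The zero eigenvalue of $A_\lambda$ is not defective. Equivalently, $\ker A_\lambda^2=\ker A_\lambda$.

This assumption makes $\bar V'A_\lambda\bar V$ invertible, as observed in [8, Lemma 1]. Indeed, $\bar V'A_\lambda\bar Vq=0$ means that $A_\lambda\bar Vq\in\mathcal N$. Then $\bar Vq\in\ker A_\lambda^2=\mathcal N$, which forces $q=0$. We may therefore set

$$H=V_\perp'A_\lambda\bar V(\bar V'A_\lambda\bar V)^{-1},\qquad M=V_\perp'-H\bar V'. \tag{2}$$

The problem is to make $x_e$ globally asymptotically stable by choosing $\sigma$ as a function of the state.

## 3 Stability conditions

The error $\xi=x-x_e$ obeys $\dot\xi=A_\sigma\xi+\ell_\sigma$, where $\ell_i=A_ix_e+b_i$ and $\ell_\lambda=0$. Write $\xi=\bar V\bar\xi+V_\perp\xi_\perp$. For symmetric matrices $\bar P$ and $P_\perp$, put $P_\times=-H'P_\perp$ and

$$v(\xi)=\xi'P\xi,\qquad P=[\bar V\ \ V_\perp]\begin{bmatrix}\bar P&P_\times\\ P_\times'&P_\perp\end{bmatrix}[\bar V\ \ V_\perp]'. \tag{3}$$

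The switching function is

$$\sigma\in\arg\min_{i\in\mathbb K}f_i(\xi),\qquad f_i(\xi)=2\xi'P(A_i\xi+\ell_i). \tag{4}$$

By a *solution* we mean a locally absolutely continuous function that satisfies, almost everywhere,

$$\dot\xi\in{\rm co}\{A_i\xi+\ell_i:\ i\text{ attains the minimum in (4)}\}.$$

An index that is not minimizing at a point is not minimizing nearby. Hence this notion includes every Filippov solution, however ties are broken, and the right-hand side is upper semicontinuous. Its values are nonempty, compact and convex, so solutions exist from every initial state and bounded ones extend to all $t\ge0$ [9, §7].

All minimizing indices give the same value of $f_i$. The chain rule therefore yields, almost everywhere along each solution,

$$\dot v=-d(\xi),\qquad\text{where}\quad d(\xi):=-\min_{i\in\mathbb K}f_i(\xi). \tag{5}$$

The following statement is [8, Theorem 1], with the estimate (7) added to its conclusion.

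**Theorem 1.** *Let $x_e$ be a singular equilibrium point associated with $\lambda$, let Assumption 1 hold and let $\mathcal N$ be shared. Suppose that $0\in{\rm Int}(\mathbb P)$, where $\mathbb P={\rm co}\{M\ell_i:i\in\mathbb K\}\subset\mathbb R^m$, and that*

$${\rm He}\big((\bar P\bar V'+P_\times V_\perp')A_\lambda\bar V\big)<0,\qquad\begin{bmatrix}\bar P&P_\times\\ P_\times'&P_\perp\end{bmatrix}>0. \tag{6}$$

*Then (4) makes $x_e$ globally asymptotically stable. Moreover, for every $r>0$ there is $\alpha>0$ such that all solutions with $v(\xi(0))\le r$ satisfy*

$$v(\xi(t))\le e^{-\alpha t}v(\xi(0)),\qquad t\ge0. \tag{7}$$

**Proof.** From (2) and (3) we read off $V_\perp'P=P_\perp M$ and $MA_\lambda\bar V=0$. Hence

$$f_\lambda(\xi)=2\xi'PA_\lambda\bar V\bar\xi=2\bar\xi'\bar V'PA_\lambda\bar V\bar\xi .$$

The first LMI in (6) says that this form in $\bar\xi$ is negative definite. As $\min_if_i\le f_\lambda$, there is $\kappa>0$ with

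$$\kappa\|\bar\xi\|^2\le d(\xi). \tag{8}$$

Thus $v$ never increases. Since $P>0$, the origin is stable, and all solutions with $v(\xi(0))\le r$ stay in one ball $\mathcal B_R$.

On this ball $d$ has a Lipschitz constant $c$, being a maximum of finitely many polynomials. Since $0\in{\rm Int}(\mathbb P)$ and $P_\perp>0$, the polytope $2P_\perp\mathbb P$ contains a ball $\mathcal B_\rho$ with $\rho>0$. Using $A_iV_\perp=0$, we obtain for all $\xi\in\mathcal B_R$

$$\rho\|\xi_\perp\|\le\max_{i\in\mathbb K}\big(-2\xi_\perp'P_\perp M\ell_i\big)=d(V_\perp\xi_\perp)\le d(\xi)+c\|\bar\xi\|. \tag{9}$$

Because $d(0)=0$, we have $0\le d\le cR$ on $\mathcal B_R$, and so $d\le\sqrt{cR}\sqrt d$. Then (8) and (9) give

$$\|\bar\xi\|\le\frac1{\sqrt\kappa}\sqrt{d(\xi)},\qquad\|\xi_\perp\|\le\frac1\rho\Big(\sqrt{cR}+\frac c{\sqrt\kappa}\Big)\sqrt{d(\xi)}. \tag{10}$$

Hence $\alpha v\le d$ on $\mathcal B_R$ for some $\alpha>0$. By (5), $e^{\alpha t}v(\xi(t))$ is nonincreasing, which is (7). Since $r$ is arbitrary, every solution tends to the origin. $\square$

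The proof treats all points of $\mathcal B_R$ alike. The theory of differential inclusions was needed only for the existence and continuation of solutions.

The shared nullspace entered only in (9). For a nullspace that is not shared, [8, Remark 2] suggests a replacement condition and leaves its study for future work. The same proof shows that this condition suffices.

**Corollary 1.** *The conclusions of Theorem 1 persist if the shared nullspace and the condition $0\in{\rm Int}(\mathbb P)$ are replaced by*

$$0\in{\rm Int}\big({\rm co}\{M(A_iV_\perp z+\ell_i):i\in\mathbb K\}\big)\quad\text{for all }z\in\mathbb R^m. \tag{11}$$

**Proof.** By (11), the continuous function

$$h(z,u)=\max_{i\in\mathbb K}\big(-2u'P_\perp M(A_iV_\perp z+\ell_i)\big)$$

is positive on the compact set $\{\|z\|\le R,\ \|u\|=1\}$. Let $\rho>0$ be its minimum there. For $0<\|z\|\le R$ we get $d(V_\perp z)=\|z\|\,h(z,z/\|z\|)\ge\rho\|z\|$. So the inequality between the two ends of (9) still holds, and the rest of the proof is unchanged. $\square$

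Condition (11) holds, in particular, if the subsystems with $A_iV_\perp=0$ satisfy the interior-point condition by themselves. This recovers [8, Corollary 1].

## 4 Convergence rate analysis

In general, no single exponential estimate holds for all initial states [8, Appendix B]. The local rate of [8, Corollary 2] assumes that

$${\rm rank}\,[M\ell_i]_{i:\lambda_i>0}=m. \tag{12}$$

It is obtained through perturbations of $\lambda$, auxiliary LMIs and a Taylor expansion, and it is evaluated by sum-of-squares programming. Theorem 1 does not need (12), and its proof gives a rate in closed form.

**Corollary 2.** *Under the hypotheses of Theorem 1, take $\kappa,\rho>0$ with ${\rm He}(\bar V'PA_\lambda\bar V)\le-\kappa I$ and $\mathcal B_\rho\subseteq2P_\perp\mathbb P$. Given $r>0$, put*

$$R=\sqrt{r/s_{\min}(P)},\qquad c=2\max_{i\in\mathbb K}\big(R\,\|{\rm He}(PA_i)\|+\|P\ell_i\|\big).$$

*Then (7) holds with*

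$$\alpha=\frac{\kappa\rho^2}{s_{\max}(P)\big(\rho^2+(c+\sqrt{\kappa cR})^2\big)}. \tag{13}$$

*In particular, it holds with $\alpha=\alpha_0/(1+r)$ for some $\alpha_0>0$ independent of $r$.*

**Proof.** The ball $\mathcal B_R$ contains $\{v\le r\}$. On it, $\nabla f_i(\xi)=2{\rm He}(PA_i)\xi+2P\ell_i$ has norm at most $c$, so $c$ is a Lipschitz constant for $d$. Inserting (10) into $v\le s_{\max}(P)(\|\bar\xi\|^2+\|\xi_\perp\|^2)$ gives (13). Both $c^2$ and $cR$ are $O(1+r)$, which proves the last claim. $\square$

We do not claim that (13) improves numerically on the optimized rates of [5] or [8] where those apply. However, its order for large $r$ cannot be improved in (7) over the class covered by Theorem 1.

**Example 1.** Take

$$A_1=\begin{bmatrix}-1&0\\-1&0\end{bmatrix},\quad A_2=\begin{bmatrix}-1&0\\1&0\end{bmatrix},\quad b_1=-b_2=\begin{bmatrix}0\\1\end{bmatrix},$$

with $x_e=0$, $\lambda=[\tfrac12\ \ \tfrac12]'$ and $[\bar V\ \ V_\perp]=I$. Then $M=[0\ \ 1]$ and $\mathbb P=[-1,1]$, and Theorem 1 applies with $P=I$. Here

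$$d(\xi)=2\xi_1^2+2|\xi_2|\,|1-\xi_1|.$$

For $r\ge1$, the initial state $[1\ \ \sqrt{r-1}]'$ has $v=r$ and $d=2$. Comparing the right derivatives of the two sides of (7) at $t=0$ shows that every valid rate satisfies $\alpha\le2/r$.

## 5 Practical example

Condition (12) already fails in the position control problem of [8, Section 5.1], where a boost converter and an h-bridge drive a dc motor. The state $x=[i_L\ \ \nu_C\ \ \omega\ \ \theta]'$ collects the inductor current, capacitor voltage, shaft velocity and shaft angle. With the parameters given there, the mechanical equations are

$$\dot\omega=-125\,\omega+5000\,\eta_\sigma\nu_C,\qquad\dot\theta=\omega,$$

where $(\eta_1,\dots,\eta_8)=(0,0,0,0,-1,-1,1,1)$. The target is $x_e=[0\ \ 24\ \ 0\ \ \theta_e]'$, and $\lambda$ gives weight $1/4$ to each of the first four subsystems. The nullspace is shared and spanned by $V_\perp=[0\ \ 0\ \ 0\ \ 1]'$. Assumption 1 holds, and [8] provides a solution of (6).

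The relations $MA_\lambda=0$ and $MV_\perp=1$ determine $M=[0\ \ 0\ \ \tfrac1{125}\ \ 1]$, so $M\ell_i=960\,\eta_i$. This vanishes whenever $\lambda_i>0$. The rank in (12) is therefore $0$ while $m=1$, and [8, Corollary 2] does not apply. On the other hand, $\mathbb P=[-960,960]$ contains the origin in its interior. By Theorem 1, the controller designed in [8] converges exponentially from every bounded set of initial states, for each fixed $\theta_e$.

## 6 Conclusion

The stabilization theorem of Egidio, Deaecto and Jungers follows from the two bounds (8) and (9), which reduce it to the scalar inequality $\dot v\le-\alpha v$ on each sublevel set. Under the original hypotheses, this gives global asymptotic stability together with an explicit exponential rate on every bounded set. Under condition (11), the same argument also covers nullspaces that are not shared.
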